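# The Price of Parallelism in Batch Mode Active Learning and Adaptive Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels and experiments are often acquired $k$ at a time. Chen & Krause (2013) proposed the BATCHGREEDY algorithm for reaching a quota $Q$ of an adaptive submodular objective in this way. They compared it with the best batch policy and, for independent outcomes only, with the best fully sequential policy.

We bound the cost of the same algorithm against the best fully sequential policy without assuming independence. Its expected cost is at most $OPT_{ac}\ln Q+(k-1)(\ln Q+H)+k$, where $H$ is the entropy of the prior. Our worst-case bound is smaller than theirs on every instance. With a small loss, the entropy can be replaced by a measure of dependence that vanishes for independent outcomes. For active learning with a uniform prior, the approximation ratio is sublogarithmic and improves with the batch size. Finally, we show that the term involving the prior cannot be dropped. The same construction shows that the original expected-cost guarantee is false in its stated generality.

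## 1. Introduction

A learner that requests several labels at once must choose some of them without knowing the answers to the others. The resulting increase in cost is the *price of parallelism*. It arises whenever decisions are made in stages, as in crowdsourced annotation, laboratory screening and marketing campaigns.

Chen & Krause (2013) studied such problems for adaptive submodular objectives. Their main theorem compares BATCHGREEDY with the best policy that uses the same batch size. It states ratios of $\frac{e}{e-1}(\ln Q+1)$ in expectation and $\frac{e}{e-1}(\ln\frac Q\delta+1)$ in the worst case, where $\delta$ is the smallest probability of a realization. Their second theorem compares with sequential policies, but requires independent outcomes and so excludes active learning. They asked for which other problems the price of parallelism is bounded.

We bound this price by the amount of information in the prior. The reason is that a greedy batch can be inefficient only if its outcome is surprising, or if the best available gain drops sharply once the outcome is seen. Neither can happen often.

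Our contributions are:

- expected and worst-case guarantees for BATCHGREEDY against the *fully sequential* optimum, with leading constant 1 and no independence assumption (Theorem 1);
- a guarantee that depends on the prior only through its dual total correlation (Theorem 2);
- a ratio of $O\big(1+\log N/\log(k+\log N)\big)$ for active learning with $N$ equally likely hypotheses, in place of $O(\log N)$ (Theorem 3);
- instances on which Theorem 1 is asymptotically tight for every batch policy, and a counterexample to the original expected-cost bound (Theorem 4).

## 2. Problem Statement and Applications

We use the model of Chen & Krause (2013), and first recall the two applications behind it.

### 2.1. Motivating applications

**Pool-based batch mode active learning** A class $\mathcal H$ consists of $N\ge2$ distinct binary labelings of a pool of examples. The true labeling is uniformly distributed on $\mathcal H$. Given observed labels $S$, the version space $\mathcal H(S)$ contains the hypotheses that agree with them. The learner must reduce it to one hypothesis. The objective is $f(S)=N-|\mathcal H(S)|$, and the quota is $Q=N-1$.

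**Multi-stage influence maximization** Targeting node $s$ of a network influences a random set $Y_s$ of nodes. The objective is the size of the union of the observed sets, truncated at $Q$. In the model of Chen and Krause, the sets $Y_s$ are independent.

### 2.2. General Problem Statement

**Adaptive submodular cover** Each item $s$ of a finite set $\mathcal V$ has a random outcome $Y_s$ in a finite set $\mathcal O$. The outcomes have joint distribution $P$. We identify an outcome vector $\mathbf y_A$ with its set of item–outcome pairs. A *state* is a set $S\subseteq\mathcal V\times\mathcal O$ with $P(S):=P(S\subseteq\mathbf y_{\mathcal V})>0$. For an objective $f:2^{\mathcal V\times\mathcal O}\to\mathbb N$, put
$$\Delta(s\mid S)=\mathbb E\big[f(S\cup\mathbf y_{\{s\}})-f(S)\mid S\big].$$
We assume that $f$ is

1. *normalized:* $f(\emptyset)=0$;
2. *monotone* as a set function on $\mathcal V\times\mathcal O$;
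3. *submodular* as a set function on $\mathcal V\times\mathcal O$;
4. *adaptive submodular:* $\Delta(s\mid S)\ge\Delta(s\mid S')$ for all items $s$ and states $S\subseteq S'$.

We also assume that $f(\mathbf y_{\mathcal V})=Q\ge1$ on the support of $P$. A policy is *feasible* if it always reaches value $Q$. A sequential policy observes one item at a time, at unit cost. We write $OPT_{ac}$ and $OPT_{wc}$ for the least expected and least worst-case cost of a feasible sequential policy.

**Batch selection** A batch policy selects up to $k$ items, pays $k$, and then sees their outcomes. The optimal costs of batch policies satisfy
$$OPT_{ac,k}\ge\max(OPT_{ac},k),\qquad OPT_{wc,k}\ge\max(OPT_{wc},k).\tag{2.1}$$

**Information in the prior** Entropies are in nats. We use the three quantities
$$\delta=\min_{\mathbf y_{\mathcal V}\in\operatorname{supp}P}P(\mathbf y_{\mathcal V}),\qquad H=H(\mathbf Y_{\mathcal V}),\qquad D=H-\sum_{s\in\mathcal V}H(Y_s\mid\mathbf Y_{\mathcal V\setminus\{s\}}).$$
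The last is the *dual total correlation* (Han, 1978). We have $0\le D\le H\le\ln\frac1\delta$, and $D=0$ for independent outcomes. More generally, if the outcomes are independent given a latent variable $\Theta$, then
$$D\le H-\sum_sH(Y_s\mid\Theta)=I(\Theta;\mathbf Y_{\mathcal V})\le H(\Theta).$$
Thus a mixture of $r$ product distributions has $D\le\ln r$, however many items there are.

## 3. Near-sequential Batch Selection: The Greedy Algorithm and Its Guarantees

Suppose $S$ has been observed, and the items in $A$ have been selected but not yet observed. The gain of a further item $s$ is
$$\Delta(s\mid A,S)=\mathbb E\big[\Delta(s\mid S\cup\mathbf y_A)\mid S\big].\tag{3.1}$$
We write $\pi_G$ for the following policy, with ties broken by any fixed rule.

> **Algorithm 1** BATCHGREEDY (Chen & Krause, 2013)
>
> Set $S\leftarrow\emptyset$. While $f(S)<Q$:
> 1. Set $A\leftarrow\emptyset$.
> 2. Repeat $k$ times: add to $A$ an item maximizing $\Delta(s\mid A,S)$.
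> 3. Observe $\mathbf y_A$ and set $S\leftarrow S\cup\mathbf y_A$.

Our main result compares $\pi_G$ directly with the fully sequential optimum.

**Theorem 1.** *For every instance and every batch size $k$,*
$$\mathrm{cost}_{ac}(\pi_G)\le OPT_{ac}\ln Q+(k-1)(\ln Q+H)+k,\tag{3.2}$$
$$\mathrm{cost}_{wc}(\pi_G)\le\Big(OPT_{wc}-1+\frac k2\Big)\ln\frac Q\delta+k.\tag{3.3}$$
*More precisely, for every $\alpha\ge1$,*
$$\mathrm{cost}_{ac}(\pi_G)\le\frac{\alpha(OPT_{ac}\ln Q+1)+(k-1)(\ln Q+H)}{1+\ln\alpha}+k-1,\tag{3.4}$$
$$\mathrm{cost}_{wc}(\pi_G)\le\frac{k\ln(Q/\delta)}{\ln\big(1+k/(OPT_{wc}-1)\big)}+k.\tag{3.5}$$
*The fraction in (3.5) is read as $0$ if $OPT_{wc}=1$.*

Let $m=OPT_{wc,k}/k\ge1$ be the optimal number of batches. By (2.1) and (3.3), the worst-case ratio against the best batch policy is at most
$$\Big(1+\frac1{2m}\Big)\ln\frac Q\delta+\frac1m.$$
Since $\frac32<\frac e{e-1}$, this is below the ratio of Chen and Krause on every instance.

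In (3.2), the batch size and the prior enter only through terms that do not multiply $OPT_{ac}$. Set cover is a special case, so no polynomial-time algorithm achieves a coefficient below 1 on $OPT_{ac}\ln Q$ unless P = NP (Dinur & Steurer, 2014).

Entropy can be large merely because each item is noisy. The next theorem shows that only the dependence between items has to be paid for.

**Theorem 2.** *For every instance, every $k$ and every $\varepsilon\in(0,1]$,*
$$\mathrm{cost}_{ac}(\pi_G)\le(1+\varepsilon)\big((OPT_{ac}+2k)\ln Q+k\big)+\frac{32\,kD}{\varepsilon}.$$
*If the outcomes are independent, then $\mathrm{cost}_{ac}(\pi_G)\le(OPT_{ac}+2k)\ln Q+k$. In that case, for every $\beta\in(0,1)$, running $\pi_G$ for*
$$\Big\lceil\Big(\frac{OPT_{wc}}k+\frac32\Big)\ln\frac Q\beta\Big\rceil$$
*batches gives expected value at least $Q-\beta$, and reaches $Q$ with probability at least $1-\beta$.*

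Hence, whenever $D=O(\ln Q)$, batches of any size up to $OPT_{ac}$ retain the $O(1+\ln Q)$ ratio of sequential greedy selection. For independent outcomes, the last statement replaces the factor $(\frac e{e-1})^2>\frac52$ in Theorem 2 of Chen & Krause (2013) by $1+\frac3{2m}$, where $mk$ is the cost of their benchmark policy.

For active learning, the logarithmic factor itself can be reduced.

**Theorem 3.** *For pool-based active learning with $N$ equally likely hypotheses,*
$$\mathrm{cost}_{ac}(\pi_G)\le(37\,OPT_{ac}+4k)\left\lceil\frac{2\ln N}{\ln(OPT_{ac}+k)}\right\rceil.$$

Since $OPT_{ac}\ge\log_2N$, the ratio against the best batch policy is at most $41\lceil2\ln N/\ln(k+\log_2N)\rceil$. This is always $O(\log N/\log\log N)$, and it is constant when $k=N^{\Omega(1)}$.

The proofs are in the appendices. They rest on one observation. If a batch has an outcome of probability $p$ after which some item has gain $\lambda'$, then every item of the batch had gain at least $p\lambda'$ when it was selected. This relates a batch to the single-item gains before and after it, so batches never have to be treated as items.

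## 4. Lower Bounds

**Theorem 4.** *Let $k\ge Q\ge2$.*

*(a) There is an instance with $OPT_{ac}=OPT_{wc}=Q$ and $D=H=\ln\frac1\delta=Q\ln(kQ^2)$ for which*
$$OPT_{ac,k}\ge k\big(Q-\tfrac12\big),\qquad OPT_{wc,k}\ge kQ.$$

*(b) There is an instance with $OPT_{ac,k}\le OPT_{wc,k}\le2k$ on which $\mathrm{cost}_{ac}(\pi_G)\ge k(Q-\frac12)$, however ties are broken.*

**Tightness** Fix $Q$ in part (a) and let $k\to\infty$. Then (3.5), and (3.4) with $\alpha=k$, both evaluate to $k(Q+1+o(1))$. This is within two batches of what every batch policy must pay. As $Q$ is arbitrary, neither bound can be improved by a constant factor, even with unlimited computation. Taking $k=Q$ shows that the last term of Theorem 2 cannot be made $o(kD/\ln k)$.

Theorem 3 is tight up to a constant for $\log_2N\le k\le N$. For $N$ thresholds on a line, $OPT_{ac}\le\lceil\log_2N\rceil$. A batch has at most $k+1$ outcomes, so the entropy bound gives $OPT_{ac,k}\ge k\ln N/\ln(k+1)$.

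**The original expected-cost bound** In part (b), the ratio against the best batch policy is at least $(2Q-1)/4$. This exceeds $\frac e{e-1}(\ln Q+1)$ for every $Q\ge12$. So the expected-cost half of Theorem 1 of Chen & Krause (2013) does not follow from assumptions 1–4, and neither does any ratio polylogarithmic in $Q$.

The step that fails is their Lemma 3, which asserts that batches inherit adaptive submodularity from items. On instances where they do inherit it, including both applications of Section 2.1, the bound is valid (see the remark in Appendix A).

## 5. Related Work

**Active learning** Dasgupta (2004) analyzed sequential greedy learning. Guillory & Bilmes (2009) allowed queries with many outcomes and approximately greedy choices. For a uniform prior, this gives an $O(\log N)$ ratio against the best batch policy.

Li et al. (2020) proved the tight ratio $O(\log N/\log OPT_{ac})$ for sequential greedy, which is the case $k=1$ of Theorem 3 up to constants. Applying their result to batches would require optimizing each batch exactly, and would give only $\log(OPT_{ac,k}/k)$ in the denominator. Our proof adapts their decomposition into chains, and the histogram argument of Feige et al. (2004) for min-sum set cover.

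**Adaptive submodular cover** The framework is due to Golovin & Krause (2011). Nan & Saligrama (2017) found an error in the proof of its sequential expected-cost bound. That error is separate from the one exposed by Theorem 4.

For sequential greedy, Esfandiari et al. (2021) proved a ratio of $O(\log(|\mathcal V|Q))$, and Al-Thani et al. (2022) proved $4(1+\ln Q)$. Hellerstein et al. (2021) proved $1+\ln Q$ for independent outcomes. Harris & Nagarajan (2024) showed that $1+\ln Q$ can fail for dependent outcomes with non-uniform costs. Our costs are uniform.

**Limited adaptivity** Chen (2017) compared BATCHGREEDY with sequential policies under stronger assumptions, with a ratio polynomial in $k$ (see the account in Esfandiari et al., 2021). Esfandiari et al. gave a different policy with a logarithmic ratio and $O(\log|\mathcal V|\log(|\mathcal V|Q))$ rounds of variable size. Their bound does not involve the prior, while ours do not involve $|\mathcal V|$.

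The closest results are those of Ghuge et al. (2021), which improve on Agarwal et al. (2019). Cutting their rounds into batches gives policies that cover with high probability. The cost is $O((OPT_{ac}+k)\log Q)$ for independent outcomes, and $O(OPT_{ac}\log(rQ)+k\log r)$ for a prior given as a list of $r$ scenarios. So for $D=0$, the order of magnitude in Theorem 2 was known for another algorithm.

Their results allow item costs and do not require adaptive submodularity. Under that assumption, we obtain leading constant 1, remove the prior from the factor multiplying $OPT_{ac}$, and replace $\ln r$ by $H$ or $D$. In exchange we pay an additive $O(k\ln Q)$.

**Techniques** Lemma 7 below combines the pricing of utility, as in Hellerstein et al. (2021), with stopping greedy at a gain threshold, as in Esfandiari et al. (2021). The product of probability mass and residual quota appears in work on scenario cover (Grammel et al., 2016). Running the optimal policy on an independent copy of the outcomes is familiar from adaptivity gap proofs (e.g., Bradac et al., 2019). The decrease of dual total correlation under conditioning is studied by Austin (2018).

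## 6. Conclusions

BATCHGREEDY competes with the best fully sequential policy whether or not outcomes are independent. Up to a factor $1+\varepsilon$, batching adds $O_\varepsilon(1+\ln Q+D)$ batches to the sequential guarantee $OPT_{ac}\ln Q$, and the term involving $D$ cannot be dropped. For active learning with a uniform prior, larger batches improve the approximation guarantee.

A factor of $\ln k$ remains between our upper and lower bounds on the coefficient of $D$. We have also assumed exact marginal gains and equal item costs, and leave their relaxation open.

## References

- Agarwal, A., Assadi, S., and Khanna, S. Stochastic submodular cover with limited adaptivity. In *SODA*, 2019.
- Al-Thani, H., Cui, Y., and Nagarajan, V. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022.
- Austin, T. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272, 2018.
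- Bradac, D., Singla, S., and Zuzic, G. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019.
- Chen, Y. *Near-optimal Adaptive Information Acquisition: Theory and Applications*. PhD thesis, ETH Zurich, 2017.
- Chen, Y. and Krause, A. Near-optimal batch mode active learning and adaptive submodular optimization. In *ICML*, 2013.
- Dasgupta, S. Analysis of a greedy active learning strategy. In *NIPS*, 2004.
- Dinur, I. and Steurer, D. Analytical approach to parallel repetition. In *STOC*, 2014.
- Esfandiari, H., Karbasi, A., and Mirrokni, V. Adaptivity in adaptive submodularity. In *COLT*, 2021.
- Feige, U., Lovász, L., and Tetali, P. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.
- Ghuge, R., Gupta, A., and Nagarajan, V. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115, 2021.
- Golovin, D. and Krause, A. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42:427–486, 2011.
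- Grammel, N., Hellerstein, L., Kletenik, D., and Lin, P. Scenario submodular cover. In *WAOA*, 2016.
- Guillory, A. and Bilmes, J. Average-case active learning with costs. arXiv:0905.2997, 2009.
- Han, T. S. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36:133–156, 1978.
- Harris, B. and Nagarajan, V. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995, 2024.
- Hellerstein, L., Kletenik, D., and Parthasarathy, S. A tight bound for stochastic submodular cover. *JAIR*, 71:347–370, 2021.
- Li, R., Liang, P., and Mussmann, S. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *SODA*, 2020.
- Nan, F. and Saligrama, V. Comments on the proof of adaptive submodular function minimization. arXiv:1705.03771, 2017.
- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

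## A. Proof of Theorem 1

For a state $S$, let
$$R(S)=Q-f(S),\qquad\lambda(S)=\max_s\Delta(s\mid S)\le Q.$$
Call $S$ *open* if $R(S)\ge1$. If $A$ is the greedy batch at an open state $S$, let
$$g(S)=\mathbb E[f(S\cup\mathbf y_A)-f(S)\mid S],\qquad\mu(S)=\max_s\Delta(s\mid A,S).$$
The states $S\cup\mathbf y_A$ are the *successors* of $S$.

We write $\pi^*$ for a feasible sequential policy that never repeats an item, $C$ for its cost as a function of $\mathbf y_{\mathcal V}$, and $c(S)=\mathbb E[C\mid S]$. In each bound, $\pi^*$ is optimal for the cost criterion at hand.

A deterministic policy visits a node of its decision tree exactly when $\mathbf y_{\mathcal V}$ contains the state at that node. Conditioning on its history is therefore the same as conditioning on its state. The first lemma is standard (Golovin & Krause, 2011).

**Lemma 5.** *Let a sequential policy start from state $S$, possibly using a random seed independent of the outcomes. If $B$ is the set it selects, then*
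$$\mathbb E[f(S\cup\mathbf y_B)-f(S)\mid S]\le\sum_sP(s\in B\mid S)\,\Delta(s\mid S).$$

*Proof.* Fix the seed. If $s$ is first selected at a node with state $S'\supseteq S$, its expected gain there is $\Delta(s\mid S')\le\Delta(s\mid S)$. Sum over the nodes, weighted by their probabilities, and average over the seed. ∎

**Lemma 6.** *Every open state $S$ satisfies:*

*(a) $\lambda(S)\ge1$;*

*(b) $R(S)\le c(S)\lambda(S)$;*

*(c) $g(S)\ge\lambda(S)+(k-1)\mu(S)\ge k\mu(S)$;*

*(d) $P(S)\mu(S)\ge P(S')\lambda(S')$ for every successor $S'$.*

*Proof.* (a) Let $\bar S\supseteq S$ be a maximal open state. Full realizations have value $Q$, so some item $s$ is unobserved in $\bar S$. By maximality, every possible outcome of $s$ raises the value to $Q$. Hence $\Delta(s\mid S)\ge\Delta(s\mid\bar S)=R(\bar S)\ge1$.

(b) Starting from $S$, run $\pi^*$ from its root. It gains $R(S)$ and selects $c(S)$ items in expectation. Apply Lemma 5.

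(c) By (3.1) and adaptive submodularity, $\Delta(s\mid A,S)$ does not increase as $A$ grows. So each of the $k$ greedy gains is at least $\mu(S)$. The first equals $\lambda(S)$, and their sum is $g(S)$.

(d) All gains are nonnegative, so (3.1) gives $\Delta(s\mid A,S)\ge P(S'\mid S)\Delta(s\mid S')$. Maximize over $s$. ∎

By (a), every batch contains a new item, so $\pi_G$ terminates. Let $T$ be its number of batches, and let $S_0=\emptyset,S_1,\dots,S_T$ be its states. We abbreviate $g(S_t)$ by $g_t$, and likewise for other quantities.

**Lemma 7.** *Let $W\ge0$ be a function of $\mathbf y_{\mathcal V}$, and let $\theta_{\min}>0$. Suppose each open state $S$ is assigned $\theta(S)\in[\theta_{\min},\infty]$ such that $R(S)\le\theta(S)\,\mathbb E[W\mid S]$ whenever $\theta(S)$ is finite. Then*
$$\mathbb E\sum_{t<T}\frac{g_t}{\theta_t}\le\mathbb E[W]\ln Q+\frac1{\theta_{\min}}.$$

*Proof.* Fix $x\ge\theta_{\min}$. Let $\tau$ be the first $t<T$ with $\theta_t\le x$, or $T$ if there is none. This is a bounded stopping time. Since $g_t$ is the conditional expectation of $R_t-R_{t+1}$ and $R_T=0$,
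$$\mathbb E\sum_{t<T}g_t\mathbf 1[\theta_t\le x]\le\mathbb E\sum_{\tau\le t<T}g_t=\mathbb E[R_\tau].$$
We have $R_\tau\le Q$ and $R_\tau\le x\,\mathbb E[W\mid S_\tau]$. Hence $\mathbb E[R_\tau]\le\min(Q,x\,\mathbb E[W])$.

Now use $1/\theta_t=\int_{\theta_{\min}}^\infty\mathbf 1[\theta_t\le x]\,x^{-2}\,dx$ to obtain
$$\mathbb E\sum_{t<T}\frac{g_t}{\theta_t}\le\int_{\theta_{\min}}^{Q\theta_{\min}}\frac{\mathbb E[W]}x\,dx+\int_{Q\theta_{\min}}^\infty\frac Q{x^2}\,dx=\mathbb E[W]\ln Q+\frac1{\theta_{\min}}.\qquad∎$$

*Proof of Theorem 1.* **Expected cost.** By Lemma 6(a,b), Lemma 7 applies with $\theta=\lambda$, $\theta_{\min}=1$ and $W=C$. It gives
$$\mathbb E\sum_{t<T}\frac{g_t}{\lambda_t}\le OPT_{ac}\ln Q+1.\tag{A.1}$$

Fix a realization. Put $r_t=\mu_t/\lambda_t$ and $\Psi_t=P(S_t)\lambda_t$. For $t\le T-2$, the state $S_{t+1}$ is open, so Lemma 6(a,d) gives $r_t\ge\Psi_{t+1}/\Psi_t>0$. The inequality $1+\ln x\le x$ yields
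$$1+\ln\alpha\le\alpha,\qquad1+\ln\alpha\le\alpha r_t+\ln\frac1{r_t}.$$
Add the first inequality to $k-1$ times the second. Lemma 6(c) says that $1+(k-1)r_t\le g_t/\lambda_t$, so
$$k(1+\ln\alpha)\le\alpha\frac{g_t}{\lambda_t}+(k-1)\ln\frac{\Psi_t}{\Psi_{t+1}}\qquad(t\le T-2).$$
For the last batch, $g_{T-1}\ge\lambda_{T-1}$ gives $1+\ln\alpha\le\alpha g_{T-1}/\lambda_{T-1}$.

We sum these inequalities. The logarithms telescope, with $\Psi_0\le Q$ and $\Psi_{T-1}\ge P(\mathbf y_{\mathcal V})$. Therefore
$$(kT-k+1)(1+\ln\alpha)\le\alpha\sum_{t<T}\frac{g_t}{\lambda_t}+(k-1)\ln\frac Q{P(\mathbf y_{\mathcal V})}.$$
Taking expectations and using (A.1) proves (3.4). The case $\alpha=1$ is (3.2).

**Worst-case cost.** Write $K=OPT_{wc}$ and $\Phi(S)=P(S)R(S)$. By Lemma 6(b), $P(S)\lambda(S)\ge\Phi(S)/K$ at every open state.

Let $S'$ be an open successor of $S$. The values of $\Phi$ at the successors of $S$ are nonnegative and sum to $\Phi(S)-P(S)g(S)$. By Lemma 6(c,d),
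$$\Phi(S')\le\Phi(S)-P(S)\lambda(S)-(k-1)P(S')\lambda(S')\le\Big(1-\frac1K\Big)\Phi(S)-\frac{k-1}K\Phi(S').$$
Thus $\Phi(S')\le\frac{K-1}{K-1+k}\Phi(S)$.

If $K=1$, no open successor exists and $T=1$. Otherwise, $\Phi(S_0)=Q$ and $\Phi(S_{T-1})\ge\delta$ give
$$(T-1)\ln\Big(1+\frac k{K-1}\Big)\le\ln\frac Q\delta.$$
This is (3.5). The inequality $1/\ln(1+x)\le\frac1x+\frac12$ for $x>0$ then gives (3.3). ∎

*Remark.* Suppose the expected gain of every batch is nonincreasing in the state. Let $W$ be the cost of an optimal batch policy. Lemma 5, with batches as items, shows that some batch has gain at least $kR(S)/\mathbb E[W\mid S]$. The greedy batch attains a $1-1/e$ fraction of the best gain (Nemhauser et al., 1978). Lemma 7 with $\theta=\frac e{e-1}\frac gk$ and $\theta_{\min}=\frac e{(e-1)k}$ then gives
$$\mathrm{cost}_{ac}(\pi_G)\le\frac e{e-1}OPT_{ac,k}\ln Q+k.$$

## B. Proof of Theorem 2

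For an open state $S$ with greedy batch $A$, let
$$I(S)=I(\mathbf Y_A;\mathbf Y_{\mathcal V\setminus A}\mid S).$$
We show that these quantities have a small total, and that a batch with small $I(S)$ makes good progress.

**Lemma 8.** $\mathbb E\sum_{t<T}I_t\le D$.

*Proof.* Let $D(S)$ be the dual total correlation of $P(\cdot\mid S)$. It is nonnegative by the chain rule. Revealing $\mathbf Y_A$ makes the terms $H(Y_s\mid\mathbf Y_{\mathcal V\setminus\{s\}},S)$ zero for $s\in A$, and leaves their expectations unchanged for $s\notin A$. Hence
$$\begin{aligned}D(S)-\mathbb E[D(S\cup\mathbf y_A)\mid S]&=H(\mathbf Y_A\mid S)-\sum_{s\in A}H(Y_s\mid\mathbf Y_{\mathcal V\setminus\{s\}},S)\\&\ge H(\mathbf Y_A\mid S)-H(\mathbf Y_A\mid\mathbf Y_{\mathcal V\setminus A},S)=I(S).\end{aligned}$$
Sum along the run. ∎

**Lemma 9.** *Every open state $S$ satisfies*
$$\Big(1-\sqrt{32I(S)}\Big)R(S)\le2g(S)+c(S)\mu(S)\le\frac{g(S)}k\big(c(S)+2k\big).$$

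*Proof.* The second inequality follows from Lemma 6(c). For the first, we condition on $S$ throughout and drop the argument $S$ from $R,g,c,\mu,I$.

**Two distributions.** Consider triples $(a,a',z)$, where $a,a'$ are values of $\mathbf Y_A$ and $z$ is a value of $\mathbf Y_{\mathcal V\setminus A}$, each of positive probability. Define
$$P_1(a,a',z)=P(a)P(a',z),\qquad P_2(a,a',z)=P(a')P(a,z).$$
Run $\pi^*$ on the outcome vector $(a,z)$, stopping if $\pi^*$ is undefined. Let $B$ be the set of items outside $A$ that it selects. Put $G=f(S\cup z_B)-f(S)$. Since $S\cup z_B$ is a state, $0\le G\le R$.

Under $P_2$, the pair $(a,z)$ has the true distribution, so $f(S\cup a\cup z_B)=Q$. Submodularity and monotonicity give $R\le G+f(S\cup a)-f(S)$. Moreover, $a'$ is independent of $B$, and $\mathbb E_2|B|\le c$. Therefore
$$\mathbb E_2[G]\ge R-g,\qquad\mathbb E_2\sum_{s\in B}\Delta(s\mid S\cup a')=\mathbb E_2\sum_{s\in B}\Delta(s\mid A,S)\le c\mu.\tag{B.1}$$

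**A policy that stops early.** Arrange the runs in a forest with one root for each pair $(a,a')$. A node $v$ records $(a,a')$ and the outcomes seen so far outside $A$. We identify $v$ with the set of triples consistent with it. An internal node has a next item $s_v\notin A$, and a leaf determines $G$.

If $P_1(v)>0$, let $m(v)$ be the minimum of $P_2(u)/P_1(u)$ over $v$ and its ancestors $u$. Otherwise let $m(v)=0$. The ratio equals 1 at every root. Thus $m\le1$, the function $m$ is nonincreasing along branches, and
$$m(v)P_1(v)\le P_2(v).\tag{B.2}$$

Now let $a'$ be the true outcome of the batch, and start the following policy from $S\cup a'$. It draws an independent sample $a$ of $\mathbf Y_A$ and an independent uniform $\xi\in[0,1]$. It then descends from the root $(a,a')$. At an internal node $v$, it selects $s_v$ if $\xi\le m(v)$ and stops otherwise.

In this experiment the triple has law $P_1$. So the policy selects $s_v$ at $v$ with probability $m(v)P_1(v)$. Let $\Gamma$ be its expected gain over $f(S\cup a')$, averaged over $a'$. By Lemma 5, (B.2) and (B.1),
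$$\Gamma\le\sum_{v\text{ internal}}m(v)P_1(v)\,\Delta(s_v\mid S\cup a')\le\sum_{v\text{ internal}}P_2(v)\,\Delta(s_v\mid S\cup a')\le c\mu.$$

The expected final value of the policy is $f(S)+g+\Gamma$. It reaches a leaf $v$ with probability at least $m(v)P_1(v)$, and then has value at least $f(S)+G(v)$. Put $\bar m=\sum_{v\text{ leaf}}m(v)P_1(v)$. Over the leaves, the nonnegative numbers $P_2(v)-m(v)P_1(v)$ sum to $1-\bar m$. Hence
$$g+\Gamma\ge\sum_{v\text{ leaf}}m(v)P_1(v)G(v)\ge\mathbb E_2[G]-(1-\bar m)R\ge\bar mR-g.$$
We conclude that $\bar mR\le2g+c\mu$. It remains to show that $1-\bar m\le\sqrt{32I}$.

**Bounding the loss.** Let $h=\|\sqrt{P_1}-\sqrt{P_2}\|_2$. For $x\in(0,1)$, let $E_x$ be the disjoint union of the nodes $v$ that are the first on their branch to satisfy $P_1(v)>0$ and $P_2(v)\le xP_1(v)$. Then $P_1(E_x)$ is the $P_1$-probability of a leaf with $m\le x$, and $P_2(E_x)\le xP_1(E_x)$. The triangle inequality, restricted to $E_x$, gives
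$$h\ge\sqrt{P_1(E_x)}-\sqrt{P_2(E_x)}\ge(1-\sqrt x)\sqrt{P_1(E_x)}.$$
Substituting $x=(1-u)^2$,
$$1-\bar m=\int_0^1P_1(E_x)\,dx\le2\int_0^1\min(1,h^2/u^2)\,du\le4h.$$

Finally, put $\phi(z)=\sum_a\sqrt{P(a)P(a\mid z)}$. Two applications of Jensen's inequality give
$$\sum_{a,a',z}\sqrt{P_1P_2}=\mathbb E[\phi(z)^2]\ge\big(\mathbb E[\phi(z)]\big)^2=\left(\mathbb E_{(a,z)\sim P}\sqrt{\frac{P(a)P(z)}{P(a,z)}}\right)^2\ge e^{-I}.$$
Thus $h^2\le2(1-e^{-I})\le2I$, and $4h\le\sqrt{32I}$. ∎

*Proof of Theorem 2.* Let $w(S)=\max(0,1-\sqrt{32I(S)})$ and $\theta(S)=g(S)/(kw(S))$. Since $g\ge\lambda\ge1$, we have $\theta\ge1/k$. By Lemma 9, Lemma 7 applies with $W=C+2k$ and gives
$$k\,\mathbb E\sum_{t<T}w_t\le(OPT_{ac}+2k)\ln Q+k.$$

Let $\eta=\varepsilon/(1+\varepsilon)$. By the AM–GM inequality,
$$1\le w_t+\sqrt{32I_t}\le w_t+\eta+8I_t/\eta.$$
Rearranging and using $\varepsilon\le1$ gives $1\le(1+\varepsilon)w_t+32I_t/\varepsilon$. Sum over $t<T$, multiply by $k$, take expectations and apply Lemma 8. This proves the first claim. For independent outcomes, $D=0$ and we let $\varepsilon\to0$.

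Independence also gives $I(S)=0$ at every open state. Apply Lemma 9 with a worst-case optimal $\pi^*$ to get $g(S)\ge kR(S)/(OPT_{wc}+2k)$. Set $R_t=0$ for $t\ge T$. Using $1/\ln(1+x)\le\frac1x+\frac12$ again,
$$\mathbb E[R_t]\le Q\Big(1+\frac k{OPT_{wc}+k}\Big)^{-t}\le Q\exp\Big(-\frac t{OPT_{wc}/k+3/2}\Big).$$
This is at most $\beta$ for the stated number of batches. Markov's inequality then gives $P(R_t\ge1)\le\beta$. ∎

## C. Proof of Theorem 3

Let $\nu(S)=|\mathcal H(S)|$. For each example, fix a *majority label*, meaning a most frequent label in $\mathcal H(S)$. Let $b(S)$ be the largest number of hypotheses in $\mathcal H(S)$ that disagree with the majority label of a single example. Both $\nu$ and $b$ are nonincreasing along a run, and $b\le\nu$.

A query that splits the version space into parts of sizes $\nu_y$ has expected gain
$$\nu-\sum_y\nu_y^2/\nu\ge\nu-\max_y\nu_y.$$
Hence $\lambda(S)\ge b(S)$. The same formula for a batch gives $\nu(S)g(S)\le\nu(S)^2-\nu(S')^2$ for every successor $S'$. By Lemma 6(c,d),
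$$\nu(S)^2-\nu(S')^2\ge k\,\nu(S')\,b(S').\tag{C.1}$$

Put $M=OPT_{ac}+k$, and divide the run into phases. A phase that starts at $S$ ends as soon as the run stops or the version space has size at most $\nu(S)/\sqrt M$. There are at most $\lceil2\ln N/\ln M\rceil$ phases.

**Lemma 10.** *A phase that starts at $S$ has conditional expected cost at most $M+3k+36c(S)$.*

*Proof.* The first $\lceil M/k\rceil$ batches cost at most $M+k$. Suppose the phase is still running after them, at state $U_1$. Summing (C.1) over these batches gives
$$\nu(S)^2\ge M\nu(U_1)b(U_1)\ge Mb(U_1)^2.$$
From then on $b\le\nu(S)/\sqrt M$, so any label other than the current majority label ends the phase.

The states from which the phase can request further batches therefore form a single chain $U_1,\dots,U_\ell$. Write $\nu_i=\nu(U_i)\ge2$ and $b_i=b(U_i)$. Given $U_1$, the expected number of further batches is $\sum_i\nu_i/\nu_1$.

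Let $c_1\ge\dots\ge c_{\nu_1}$ be the costs of $\pi^*$ on the hypotheses in $\mathcal H(U_1)$. We claim that
$$\nu_i\le3\,b_i\,c_{\lceil\nu_i/2\rceil}.\tag{C.2}$$
Put $j=c_{\lceil\nu_i/2\rceil}$. At most $\lceil\nu_i/2\rceil-1$ hypotheses in $\mathcal H(U_1)$ have cost above $j$. So at least $\lfloor\nu_i/2\rfloor+1$ hypotheses in $\mathcal H(U_i)$ have cost at most $j$.

Now follow the branch of $\pi^*$ given by the majority labels of $\mathcal H(U_i)$. At most $jb_i$ members of $\mathcal H(U_i)$ leave this branch during its first $j$ queries, and at most one hypothesis is identified at its end. Hence $jb_i\ge\lfloor\nu_i/2\rfloor\ge\nu_i/3$, which proves (C.2).

For $i\ge2$, let $d_i=\nu_{i-1}-\nu_i$. If $d_i<\nu_i$, then $\nu_{i-1}<2\nu_i$, and (C.1) gives $3\nu_id_i\ge k\nu_ib_i$. Together with (C.2), this yields
$$\nu_i\le\frac9k\,d_i\,c_{\lceil\nu_i/2\rceil}\le\frac9k\sum_{x=\nu_i+1}^{\nu_{i-1}}c_{\lceil x/4\rceil},$$
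where the last step uses $x\le2\nu_i$. In the other case, $\nu_i\le d_i$.

The ranges of $x$ are disjoint for different $i$, and $\sum_id_i\le\nu_1$. Therefore
$$\sum_{i=1}^\ell\nu_i\le2\nu_1+\frac9k\sum_{x=1}^{\nu_1}c_{\lceil x/4\rceil}\le2\nu_1+\frac{36}k\,\nu_1\,c(U_1).$$
So the expected further cost is at most $2k+36c(U_1)$. The possible states $U_1$ are disjoint events contained in the event $S$, which gives $\sum_{U_1}P(U_1\mid S)c(U_1)\le c(S)$. The lemma follows. ∎

*Proof of Theorem 3.* For each $j$, the possible starting states of the $j$-th phase are disjoint events. By Lemma 10, this phase has expected cost at most $M+3k+36\,OPT_{ac}=37\,OPT_{ac}+4k$. Sum over the phases. ∎

## D. Proof of Theorem 4

**Construction.** Let $L=kQ^2$, and let $\sigma$ be a uniformly random string in $[L]^Q$. The items are the pairs $(x,i)$ with $x\in[L]^Q$ and $i\in[Q]$.

If $x\ne\sigma$, the outcome of $(x,i)$ is the prefix of $\sigma$ up to and including the first position where it differs from $x$. If $x=\sigma$, the outcome is $\sigma$.

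The item–outcome pair $((x,i),o)$ has *color* $Q+i$ if $o=x$, and color $|o|$ otherwise. Define
$$f(S)=\min\big(Q,\ \text{number of distinct colors in }S\big).$$
For part (b), add one item $\star$, whose outcome is $\sigma$ and which has no color.

**Lemma 11.** *Both instances satisfy the assumptions of Section 2.2. Given any state, the gain of each item is deterministic and lies in $\{0,1\}$.*

*Proof.* As a truncated coverage function, $f$ is normalized, monotone and submodular, and its increments lie in $\{0,1\}$. The items $(\sigma,1),\dots,(\sigma,Q)$ have distinct colors, so every realization has value $Q$.

Observing outcome $o$ is equivalent to learning that $\sigma$ starts with $o$. Given a state $S$, the string $\sigma$ is therefore uniform among the extensions of the longest outcome $u$ in $S$. We take $u$ to be empty if $S=\emptyset$.

If $|u|=Q$, all outcomes are determined. Suppose $|u|<Q$, so that every color in $S$ is at most $|u|$. If $x$ does not start with $u$, the outcome of $(x,i)$ is determined. If $x$ starts with $u$, its color exceeds $|u|$, so its gain is 1. The gain of $\star$ is always 0. Thus all gains are deterministic.

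Now let $S\subseteq S'$ be states, and take any realization in the support that contains $S'$. Both $\Delta(s\mid S)$ and $\Delta(s\mid S')$ equal the corresponding gains under this realization. Submodularity of $f$ gives $\Delta(s\mid S)\ge\Delta(s\mid S')$. ∎

*Proof of Theorem 4.* (a) By Lemmas 6(a) and 11, no item gains more than 1, and at every open state some item surely gains 1. Hence $OPT_{ac}=OPT_{wc}=Q$.

The full outcome vector determines $\sigma$, so $H=\ln\frac1\delta=Q\ln L$. Since $Q\ge2$, each item $(x,i)$ has the same outcome as another item $(x,i')$. Therefore $D=H$.

Consider a batch policy whose longest observed prefix $u$ after $t\le Q-2$ batches has length at most $t$. The symbol $\sigma_{|u|+1}$ is conditionally uniform. With probability at least $1-k/L=1-Q^{-2}$, it differs from $x_{|u|+1}$ for every item $(x,i)$ in the next batch. In that event, all outcomes have length at most $t+1$.

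By induction, for each $t\le Q-1$, the longest prefix after $t$ batches has length at most $t$ with probability at least $(1-Q^{-2})^t$. The value is then at most $t<Q$. So the policy uses at least $Q$ batches in the worst case. Its expected number of batches is at least
$$\sum_{t=0}^{Q-1}(1-Q^{-2})^t\ge\sum_{t=0}^{Q-1}\Big(1-\frac t{Q^2}\Big)\ge Q-\frac12.$$

(b) A batch containing $\star$ reveals $\sigma$. Since $k\ge Q$, a second batch can contain $(\sigma,1),\dots,(\sigma,Q)$. Hence $OPT_{wc,k}\le2k$.

The lower bound of part (a) applies to $\pi_G$ once we show that $\pi_G$ never selects $\star$ at a state $S$ with $|u|\le Q-2$. Let $A$ be a partial batch that does not contain $\star$. Since $|A|<L$, some string $x$ extends $u$ and has a symbol at position $|u|+1$ that no item of $A$ has there.

The event $\sigma=x$ has positive probability given $S$. On this event, every color in $S\cup\mathbf y_A$ is at most $|u|+1<Q$, and $(x,1)$ adds the new color $Q+1$. Therefore
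$$\Delta((x,1)\mid A,S)>0=\Delta(\star\mid A,S),$$
and $\star$ is not selected. ∎

This instance also shows directly that batches need not be adaptive submodular. For $k=Q$, the batch $\{(x,1),\dots,(x,Q)\}$ has expected gain $1+(Q-1)L^{-Q}<2$ at the start. Its gain rises to $Q$ once $\star$ reveals that $\sigma=x$.
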